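\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\lm}{l_{\min}}

\title{\bf The Speed Limit of Axon Growth Control:\\ Minimum Rise and Settling Times for Long Axons\\ under Nonnegative Tubulin Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast boundary control in the soma can grow a long axon. The plant is the full nonlinear PDE-ODE model of tubulin-driven growth, with fixed parameters and a fixed initial state. Every input is allowed, however large, provided that the concentration stays nonnegative and the length stays above a fixed positive level. As the target length $L$ tends to infinity, settling near $L$ takes at least $(1-o(1))L/v$, where $v=\sqrt{a^2+4Dg}$ depends only on the transport velocity $a$, the diffusivity $D$, and the degradation rate $g$. For all positive parameters, the fastest growth curve that does not pass $L$ is an explicit elliptic arc up to $O(\log L)$. This gives the sharp trade-off between rise time and relative overshoot. When the cone length satisfies $gl_{\rm c}^2\le D+al_{\rm c}$, we prove that along trajectories with bounded overshoot the plant acts asymptotically as a delay, a Gaussian filter, and a logarithm. Under this condition we obtain the minimum rise and settling times up to $o(\sqrt L)$, with positive fluxes that attain them to this accuracy.
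\end{abstract}

\section{Introduction}

After a nerve or spinal cord injury, function returns only if axons regrow over distances far greater than the size of a cell. Therapies that promote regrowth \cite{bradbury} therefore raise two questions: whether an axon can be brought to a prescribed length, and how long this must take.

An axon is built from tubulin, which is produced in the soma and assembled into microtubules in the growth cone. Between these two ends, tubulin is carried by motor proteins, diffuses, and degrades. Continuum models of this process lead to a parabolic Partial Differential Equation (PDE) with a moving boundary \cite{mclean,diehl14}. In the model of Diehl, Henningsson, Heyden, and Perna \cite{diehl14}, the PDE is coupled with two Ordinary Differential Equations (ODEs), for the cone concentration and the length. Its steady states are known explicitly, and its transients have been explored numerically \cite{diehl14,diehl16}.

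Control of this model was initiated by Demir, Koga, and Krstic \cite{source}, who designed a backstepping law for the soma flux and proved local exponential stability after a linearization. Later work covers observers \cite{output,automatica}, input delay \cite{delay}, and event-triggered actuation \cite{event,periodic}. These are local results, and they do not address the time needed to turn a short axon into a long one. For the related Stefan problem there are results on motion planning \cite{dunbar} and on global stabilization and tracking with a monotone interface \cite{stefan,highorder,tracking}.

For parabolic equations on a fixed domain, a positivity constraint is known to force a positive waiting time \cite{ltz,pighin,lissy}. Those works bound the minimal time but do not identify it. For the linear advection-diffusion equation without sign constraints, the time needed for null controllability with a cost uniform in small viscosity was studied in \cite{coron} and recently determined in \cite{koike}. To our knowledge, the minimal time under a positivity constraint has not been determined, even asymptotically, for the axon model or for a Stefan problem.

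In this paper, we find it for the nonlinear axon model in the limit of a large target length $L$. We consider all trajectories from a fixed initial state with nonnegative concentration and with length bounded below by a fixed positive number. First, for all positive parameters, we find the fastest growth curve that does not pass $L$, up to an error $O(\log L)$. It arrives at time $L/v$, where $v=\sqrt{a^2+4Dg}$. Arriving at a higher mean speed forces an overshoot proportional to $L$, which we compute. Next, under the condition $gl_{\rm c}^2\le D+al_{\rm c}$, we prove an asymptotic input-output formula for all trajectories with bounded overshoot. Finally, under the same condition, we use the formula to find the terms of order $\sqrt L$ in the minimum rise and settling times.

Several tools have precedents. Testing nonnegative solutions against adjoint solutions is used in \cite{ltz,pighin}. Comparing cumulative masses is classical in nonlinear diffusion \cite{vazquez}. Locating a front through the exponent of a linear kernel is the method of geometric optics for reaction-diffusion equations \cite{evans}, and it was applied formally to the Stefan problem with small latent heat in \cite{ray}. The main new step here is a duality inequality that is uniform over all inputs. It shows that the cumulative tubulin mass, which is exponentially large in $L$, differs only by a polynomial amount from the solution of a linear problem with no moving boundary.

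Section \ref{sec:model} states the model and the problem. Section \ref{sec:design} introduces the linear target system and the control laws. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:num} evaluates the formulas for biological parameters, and Section \ref{sec:con} concludes.

\section{Modeling of Axon Growth}\label{sec:model}

This section recalls the model and its steady states, and rewrites the dynamics in terms of cumulative mass.

\subsection{Moving boundary model and admissible trajectories}

Following \cite{diehl14,source}, the concentration $c(x,t)$ on $0<x<l(t)$, the cone concentration $\cc(t)$, and the length $l(t)$ satisfy
\begin{align}
c_t&=\cL c:=Dc_{xx}-ac_x-gc,\label{s1}\\
c_x(0,t)&=-q_{\rm s}(t),\qquad c(l(t),t)=\cc(t),\label{s2}\\
l_{\rm c}\dot c_{\rm c}&=(a-gl_{\rm c})\cc-Dc_x(l(t),t)-(r_{\rm g}\cc+\tilde r_{\rm g}l_{\rm c})(\cc-c_\infty),\label{s3}\\
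\dot l&=r_{\rm g}(\cc-c_\infty).\label{s4}
\end{align}
The input is $q_{\rm s}$, and all parameters are positive. We abbreviate
\[
h=l_{\rm c},\qquad r=r_{\rm g},\qquad \kappa=\tilde r_{\rm g}l_{\rm c}/r_{\rm g},
\]
so that the last product in \eqref{s3} equals $(\cc+\kappa)\dot l$.

We fix an initial length $l_0>0$, an initial profile $0\le c_0\in H^1(0,l_0)$ with $\cc(0)=c_0(l_0)$, and any number $\lm\in(0,l_0)$. A \emph{trajectory} is a solution on $t\ge0$ with these initial data such that, for every $T$, $\cc\in H^1(0,T)$ and $\hat c(\xi,t)=c(\xi l(t),t)$ belongs to
\[
\mathcal X_T=H^1(0,T;L^2(0,1))\cap L^2(0,T;H^2(0,1))\cap C([0,T];H^1(0,1)).
\]
In particular, $c$ is continuous, and it is smooth in the interior. A trajectory is \emph{admissible} if
\begin{equation}\label{adm}
c(x,t)\ge0,\qquad l(t)\ge\lm\qquad\text{for all }t\ge0 .
\end{equation}
Neither the sign nor the size of $q_{\rm s}$ is restricted. Lower bounds over admissible trajectories thus apply to every feedback or feedforward controller that respects \eqref{adm}.

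\medskip
\noindent\textbf{Problem:} For a large target length $L$ and a tolerance $\delta>0$, find the minimum rise time and the minimum settling time,
\begin{align*}
T_{\rm r}(L,\delta)&=\inf\{T:\ \text{an admissible trajectory has }l(T)=L\text{ and }\sup\nolimits_t l(t)\le L+\delta\},\\
T_{\rm s}(L,\delta)&=\inf\{T:\ \text{an admissible trajectory has }|l(t)-L|\le\delta\text{ for all }t\ge T\},
\end{align*}
and construct inputs that attain them asymptotically.
\medskip

Units are fixed throughout. The letter $C$ denotes positive constants that may change from line to line. They depend on the parameters, the initial state, $\lm$, and any quantity held fixed in the statement at hand. They do not depend on $L$, $t$, or the trajectory.

\subsection{Steady-state solution}

Define
\begin{gather*}
v=\sqrt{a^2+4Dg},\qquad \mu=\frac{v-a}{2D},\qquad \nu=\frac{v+a}{2D},\qquad
b_0=\frac{1-h\mu}{1+h\nu},\qquad A=\frac{hc_\infty}{1-b_0}>0 .
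\end{gather*}
The steady state of length $L$ \cite{diehl14,source} is
$c_{\rm eq}(x)=A\big(\mu e^{\mu(L-x)}+b_0\nu e^{-\nu(L-x)}\big)$.
The total flux leaving the soma is $J(t)=ac(0,t)+Dq_{\rm s}(t)$, and its steady value is
\begin{equation}\label{JL}
J_L=gAe^{\mu L}\big(1-b_0e^{-(\mu+\nu)L}\big).
\end{equation}
Theorems \ref{t2} and \ref{t3} below assume
\begin{equation}\label{cone}
gh^2\le D+ah .
\end{equation}
Since $D+ah-gh^2=D(1-h\mu)(1+h\nu)$, this is the same as $h\mu\le1$.

\subsection{Cumulative mass system}

The amount of free and assembled tubulin beyond $x$, and the total amount, are
\[
m(x,t)=\int_x^{l(t)}(c(x',t)+\kappa)\,dx'+h\cc(t),\qquad S(t)=m(0,t).
\]
Write $\cB w=w+hw_x$. Differentiating and using \eqref{s1}--\eqref{s4} gives
\begin{gather}
m_t=\cL m+g\kappa(l-x)-a\kappa,\label{m1}\\
m=h\cc,\qquad m_x=-(\cc+\kappa),\qquad \cB m=-h\kappa\qquad\text{at }x=l(t),\label{m2}\\
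\dot S=J-gS+g\kappa l.\label{m3}
\end{gather}
Along an admissible trajectory, $0\le m\le S$.

\section{Control Design}\label{sec:design}

The design is based on a linear target system on the half-line, driven by the total mass $S$.

\subsection{Target system}

Set $S(t)=S(0)$ for $t<0$, and define
\begin{gather}
M(x,t)=\int_0^\infty K(x,\tau)S(t-\tau)\,d\tau,\label{M}\\
K(x,\tau)=\frac{x}{\sqrt{4\pi D\tau^3}}\exp\Big(-\frac{(x-a\tau)^2}{4D\tau}-g\tau\Big).\label{K}
\end{gather}
Here $K$ is the Poisson kernel of $\partial_t-\cL$ on $x>0$, and $\int_0^\infty K\,d\tau=e^{-\mu x}$. Hence $M_t=\cL M$ for $x>0$ and $t\in\R$. The function $M$ is continuous up to $x=0$, with $M(0,t)=S(t)$, and $M(x,t)=S(0)e^{-\mu x}$ for $t\le0$.

\subsection{Kernel asymptotics and growth curve}

The exponent in \eqref{K} satisfies
\begin{equation}\label{tilt}
\frac{(x-a\tau)^2}{4D\tau}+g\tau=\mu x+\frac{(x-v\tau)^2}{4D\tau}.
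\end{equation}
Thus the tubulin that survives degradation travels at speed $v$. Put $p=e^{\mu x}K$, with $p=0$ for $\tau\le0$, and let
\[
\sigma=\sqrt{2DL/v^3},\qquad \gamma(z)=(2\pi)^{-1/2}e^{-z^2/2},\qquad \Phi(z)=\int_{-\infty}^z\gamma .
\]
As $L\to\infty$, uniformly for $|x-L|\le L^{1/4}$ and $|d|\le L^{1/4}$,
\begin{equation}\label{clt}
\sigma p\big(x,\tfrac Lv+d+\sigma z\big)\to\gamma(z)\ \text{ locally uniformly in }z,\qquad
\sigma p\big(x,\tfrac Lv+d+\sigma z\big)\le Ce^{-|z|/C}.
\end{equation}
The limit follows by substitution in \eqref{tilt}. For the bound, write $\tau=L/v+d+\sigma z$. If $L/(2v)\le\tau\le2L/v$, then $\sigma p\le Ce^{-z^2/C}$. If $\tau>2L/v$, then $\sigma p\le Ce^{-\tau/C}$ and $|z|\le C\tau$. If $0<\tau<L/(2v)$, then $\sigma p\le Ce^{-L/C}$ and $|z|\le C\sqrt L$.

With $H(k)=Dk^2+ak-g$, the functions $e^{-kx+H(k)t}$ solve \eqref{s1}. We have $H\le0$ on $[0,\mu]$ and $H(\mu+\eta)=v\eta+D\eta^2$. For $t>0$, let
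\begin{equation}\label{I}
I(x,t)=\sup_{k\ge\mu}\big(kx-H(k)t\big)=\mu x+\frac{(x-vt)_+^2}{4Dt}.
\end{equation}
The solution $x$ of $I(x,t)=\mu L$ is the \emph{growth curve}
\begin{equation}\label{E}
E_L(t)=\begin{cases}at+2\sqrt{Dt(\mu L-gt)},&0\le t\le L/v,\\ L,&t\ge L/v.\end{cases}
\end{equation}
On $(0,L/v)$ it is an elliptic arc with positive slope. The function $I$ is nonincreasing in $t$, and for $d\ge0$,
\begin{equation}\label{Eprop}
I(x+d,t)\ge I(x,t)+\mu d,\qquad 0\le E_{L+d}-E_L\le d,\qquad E_L(t)=LE_1(t/L).
\end{equation}

\subsection{Control law}

We prescribe the total flux through a law that uses only the soma concentration:
\begin{equation}\label{law}
q_{\rm s}(t)=\frac{J(t)-ac(0,t)}{D},\qquad J(t)=J_L\,u(t/\sigma).
\end{equation}
The profile $u$ does not depend on $L$. It belongs to the class $\mathcal U$ of positive Lipschitz functions on $[0,\infty)$ that equal $1$ outside a bounded interval. The choice $u\equiv1$ will be optimal to leading order. Profiles that are optimal to second order are constructed in the proof of Theorem \ref{t3}.

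\section{Main Results and Proofs}\label{sec:main}

The first theorem holds for all positive parameters.

\begin{theorem}\label{t1}
There exist $C$ and $L_0$ such that the following hold for $L\ge L_0$.
\begin{enumerate}
\item[(a)] Every admissible trajectory with $l(t)\le L$ for all $t\ge L/v$ satisfies
\[
l(t)\le E_L(t)+C\log L\qquad\text{for all }t\ge0 .
\]
\item[(b)] The law \eqref{law} with $u\equiv1$ generates an admissible trajectory, and
\[
|l(t)-E_L(t)|\le C\log L\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For fixed $\delta>0$ and large $L$, both $T_{\rm r}(L,\delta)$ and $T_{\rm s}(L,\delta)$ are at least $L/v-C\sqrt{L\log L}$. For a fixed relative overshoot $\theta>0$,
\begin{equation}\label{trade}
T_{\rm r}(L,\theta L)=\frac{L}{v_\theta}+O(\log L),\qquad\text{where }v_\theta>v\text{ solves}\quad \frac{(v_\theta-v)^2}{2(v-a)v_\theta}=\theta .
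\end{equation}
\end{corollary}

The second theorem describes the response to an arbitrary input. Define the delayed and filtered mass
\begin{equation}\label{y}
y(t)=\frac1{Ae^{\mu L}}\int_0^\infty\frac1\sigma\,\gamma\Big(\frac{t-L/v-s}{\sigma}\Big)S(s)\,ds .
\end{equation}

\begin{theorem}\label{t2}
Assume \eqref{cone} and fix $R\ge0$. As $L\to\infty$,
\begin{equation}\label{io}
\sup_{t\ge0}\big|e^{\mu(l(t)-L)}-y(t)\big|\to0,
\end{equation}
uniformly over all admissible trajectories that satisfy at least one of the conditions
\begin{align}
l(t)&\le L+R&&\text{for all }t\ge L/v+R\sigma,\label{O}\\
\textstyle\int_s^{s+\sigma}S&\le R\sigma e^{\mu L}&&\text{for all }s\ge0 .\label{W}
\end{align}
\end{theorem}

In other words, $l=L+\mu^{-1}\log y+o(1)$ wherever $y$ is bounded away from zero. The rates $r_{\rm g}$ and $\tilde r_{\rm g}$ do not appear in this formula.

For the third theorem, let $\beta>0$ and define
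\begin{equation}\label{Gamma}
\Gamma(\beta)=\inf\big\{z_0:\ e^{-\beta}\le\gamma*\rho\le e^{\beta}\text{ on }[z_0,\infty)\text{ for some measure }\rho\ge0\text{ on }[0,\infty)\big\}.
\end{equation}
This function does not depend on the model.

\begin{theorem}\label{t3}
Assume \eqref{cone} and fix $\delta>0$. As $L\to\infty$,
\begin{align}
T_{\rm r}(L,\delta)&=\frac Lv-\big(\sqrt{2\mu\delta}+o(1)\big)\sqrt{\frac{2DL}{v^3}},\label{Tr}\\
T_{\rm s}(L,\delta)&=\frac Lv+\big(\Gamma(\mu\delta)+o(1)\big)\sqrt{\frac{2DL}{v^3}},\label{Ts}
\end{align}
and $-2\sqrt\beta\le\Gamma(\beta)\le\Phi^{-1}(e^{-2\beta})$. For each of the two problems and each $\varepsilon>0$, there is $u\in\mathcal U$ such that, for all large $L$, the law \eqref{law} attains the minimum time to within $\varepsilon\sigma$ and yields $l(t)\to L$ as $t\to\infty$.
\end{theorem}

\subsection{Basic idea of the proofs}

The only term of the mass balance that is quadratic in $\cc$ has a favorable sign. As a result, a large value of $M$ cannot lie ahead of the tip, whatever the input. This has two consequences. First, an axon that is to stay below $L$ cannot be supplied with much more than $e^{\mu L}$ tubulin. Second, $M$ nearly satisfies the boundary condition \eqref{m2}, so $m-M$ is only polynomially large. Since $M$ varies exponentially in $x$, this locates the tip to within $O(\log L)$. Slowly moving barriers then remove the logarithmic error in a time $\log^2L$, during which $y$ hardly changes.

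\subsection{Useful inequalities}

Given $x_0\ge0$ and $0\le t_0<t_1$, let
\[
Q=\{(x,t):\ t_0\le t\le t_1,\ x_0\le x\le l(t)\},\qquad \partial_0Q=Q\cap\big(\{t=t_0\}\cup\{x=x_0\}\big).
\]
Some time slices of $Q$ may be empty. The functions compared below are continuous on $Q$, of class $C^{2,1}$ for $x_0<x<l(t)$ and $t>t_0$, and of class $C^1$ in $x$ up to the \emph{tip}, by which we mean the points $x=l(t)>x_0$.

For an affine function $X(t)$ with slope $V$, set $n=m-\kappa(X-x)$. By \eqref{m1}--\eqref{m3},
\begin{gather}
n_t-\cL n=g\kappa(l-X)-\kappa V,\qquad \cB n=\kappa(l-X)\ \text{ at the tip},\label{n1}\\
\tfrac{d}{dt}n(0,t)=J-gn(0,t)+g\kappa(l-X)-\kappa V.\label{n2}
\end{gather}

\begin{lemma}\label{comp}
(i) If $w_t-\cL w\le0$ in $Q$, $\cB w\le0$ at the tip, and $w\le0$ on $\partial_0Q$, then $w\le0$ in $Q$.

(ii) Fix a sign $\pm$. Suppose that $\pm(X-l)\ge0$ on $[t_0,t_1]$ and $l(t_1)=X(t_1)>x_0$. Let $N$ satisfy $\pm(N_t-\cL N+\kappa V)\ge0$ in $Q$, $\pm\cB N\ge0$ at the tip, and $\pm(N-n)\ge0$ on $\partial_0Q$. Then
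\[
\pm\big[N(X(t_1),t_1)-h(c_\infty+V/r)\big]\ge0 .
\]
\end{lemma}

\begin{proof}
At a positive maximum on the tip, $w_x\ge0$ and so $\cB w>0$. At any other positive maximum outside $\partial_0Q$, we have $w_t-\cL w\ge gw>0$. This proves (i). By \eqref{n1}, part (i) applies to $w=\pm(n-N)$. At the contact point, $n=h\cc(t_1)=h(c_\infty+\dot l(t_1)/r)$ and $\pm(\dot l(t_1)-V)\ge0$, which proves (ii).
\end{proof}

Fix a smooth probability density $\omega$ with compact support in $(0,1)$, and set $\omega_\eta(x)=\omega(x/\eta)/\eta$. The next inequality needs no bound on the input.

\begin{lemma}\label{dual}
For every admissible trajectory, $t\ge0$, $X\ge l(t)$, and $0<\eta\le1$,
\[
\int\omega_\eta(x-X)M(x,t)\,dx\le C\eta^{-3}.
\]
\end{lemma}

\begin{proof}
Let $G(x,\tau)$ be the bounded solution of $G_\tau=DG_{xx}+aG_x$ on $\R$ with $G(x,0)=\omega_\eta(x-X)$. For $x\ge0$ and $s\le t$, set
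\[
\chi(x,s)=e^{-g(t-s)}\big[G(x,t-s)-e^{-ax/D}G(-x,t-s)\big].
\]
Then $\chi_s+D\chi_{xx}+a\chi_x-g\chi=0$, $\chi(0,s)=0$, and $\chi(x,t)=\omega_\eta(x-X)$. In particular $\chi\ge0$. Writing $G$ as a Gaussian convolution gives
\begin{gather}
\int_0^\infty\chi\,dx\le e^{-g(t-s)},\qquad \chi+|\chi_x|+|\chi_s|\le C\eta^{-3}e^{-g(t-s)},\label{chi1}\\
D\chi_x(0,s)=\int\omega_\eta(x-X)K(x,t-s)\,dx.\label{chi2}
\end{gather}
Integration by parts, with \eqref{m1} and \eqref{m2}, yields
\begin{align}
\frac d{ds}\int_0^{l}m\chi\,dx={}&D\chi_x(0,s)S+\int_0^l\big(g\kappa(l-x)-a\kappa\big)\chi\,dx\notag\\
&+\big[h\cc(\dot l-a)-D(\cc+\kappa)\big]\chi(l,s)-Dh\,\cc\,\chi_x(l,s).\label{green}
\end{align}
By \eqref{s4}, the square bracket is a quadratic polynomial in $\cc$ with leading coefficient $hr>0$. It is therefore at least $-C$. Using \eqref{s4} again,
\[
\cc\chi_x(l,s)=c_\infty\chi_x(l,s)+\frac1r\Big(\frac d{ds}\big[\chi(l(s),s)\big]-\chi_s(l,s)\Big).
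\]
By \eqref{chi1}, the integral of this expression over $[0,t]$ is $O(\eta^{-3})$.

Now integrate \eqref{green} over $[0,t]$. The quantity $\int_0^lm\chi\,dx$ is nonnegative at $s=0$, and it vanishes at $s=t$ because $X\ge l(t)$. Hence $\int_0^tD\chi_x(0,s)S(s)\,ds\le C\eta^{-3}$. By \eqref{chi2} this is the claim, since negative times contribute at most $S(0)$ to $M$.
\end{proof}

\subsection{Comparison with the target system}

From now on, $k_0=\min\{\mu,1/(2h)\}$. The function $e^{-k_0x}$ satisfies $-\cL e^{-k_0x}\ge0$ and $\cB e^{-k_0x}\ge\frac12e^{-k_0x}$.

\begin{lemma}\label{lin}
Let $\Lambda\ge2$, and let an admissible trajectory satisfy $\int_s^{s+1}S\le e^{\mu\Lambda}$ for all $s\in\R$. Then, with $C$ independent of $\Lambda$, for all $t\ge0$,
\begin{align}
M(x,t)+|M_x(x,t)|&\le C\Lambda^4\qquad\text{for }x\ge l(t),\label{ahead}\\
l(t)&\le E_\Lambda(t)+C\log\Lambda,\label{upper}\\
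|m(x,t)-M(x,t)|&\le C\Lambda^4\qquad\text{for }0\le x\le l(t).\label{close}
\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{ahead}.} Let $x\ge l(t)\ge\lm$ and $0<\eta\le\min\{1,\lm,1/(2a)\}$. We split the integral \eqref{M} at $\tau=\eta x$, and use
\[
\frac{K_x}{K}=\frac1x+\frac a{2D}-\frac x{2D\tau},\qquad
\frac{K(x+d,\tau)}{K(x,\tau)}=\Big(1+\frac dx\Big)\exp\Big(\frac{ad}{2D}-\frac{2xd+d^2}{4D\tau}\Big).
\]
For $\tau\ge\eta x$ and $0\le d\le\eta$, the first ratio is $O(1/\eta)$ and the second is at least $e^{-3/(4D)}$. By Lemma \ref{dual} with $X=x$, this range contributes at most $C\eta^{-4}$ to $M+|M_x|$. For $\tau<\eta x$, we have $x-a\tau\ge x/2$, and so
\[
K+|K_x|\le C\exp\Big(-\frac{x^2}{32D\tau}-g\tau\Big)\le C\exp\Big(-\frac{\lm}{32D\eta}-g\tau\Big).
\]
This range contributes at most $C\exp(\mu\Lambda-\lm/(32D\eta))$. Taking $\eta=1/(C\Lambda)$ proves \eqref{ahead}.

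\emph{Proof of \eqref{upper}.} Since $K(\lm,\tau)\le Ce^{-g\tau}$, we have $M(\lm,s)\le Ce^{\mu\Lambda}$. For each $k\ge\mu$, the maximum principle on $x\ge\lm$, $s\ge0$ bounds $M$ by $S(0)e^{-\mu x}+Ce^{\mu\Lambda-k(x-\lm)+H(k)s}$. Optimizing in $k$ gives
\[
M(x,s)\le S(0)e^{-\mu x}+Ce^{\mu\Lambda-I(x-\lm,s)} .
\]
Fix $t>0$ and put $X_0=E_\Lambda(t)+C_1$, with a large constant $C_1\ge l_0$. By \eqref{Eprop}, $M(x,s)\le e^{-\mu(x-X_0)}$ for $x\ge X_0$ and all $s\le t$. Interior parabolic estimates give $|M_x|\le Ce^{-\mu(x-X_0)}$ for $x\ge X_0+1$ and $s\le t$. Together with \eqref{ahead}, this shows that
\[
|\cB M(l(s),s)|\le C\Lambda^4e^{-k_0(l(s)-X_0)},\qquad0\le s\le t .
\]
Let $N=M+Pe^{-k_0(x-X_0)}$, where $P\ge S(0)$ is a large constant multiple of $\Lambda^4$. Then $N_t-\cL N\ge0$, and $\cB N\ge0$ at the tip up to time $t$. Also $N\ge m$ at $x=0$ and at time $0$.

Choose a constant $X=X_0+C\log\Lambda>l_0$ with $(1+P)e^{-k_0(X-X_0)}<hc_\infty$. Then $N(X,s)<hc_\infty$ for $s\le t$, and $n\le m$ as long as $l\le X$. Lemma \ref{comp}(ii), with $x_0=t_0=V=0$, shows that $l$ does not reach $X$ by time $t$.

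\emph{Proof of \eqref{close}.} By \eqref{upper}, $l\le C\Lambda$. In view of \eqref{m1}, \eqref{m2}, and \eqref{ahead}, Lemma \ref{comp}(i) applies to $\pm(m-M)-C\Lambda^4$ with $x_0=t_0=0$.
\end{proof}

\begin{lemma}\label{supply}
Fix $R\ge0$ and let $L$ be large. For an admissible trajectory, \eqref{O} implies \eqref{W} with $R$ replaced by a constant $C$. Under either condition, \eqref{ahead} and \eqref{close} hold with right-hand side $CL^4$, and $l\le E_L+C\log L$.
\end{lemma}

\begin{proof}
Assume \eqref{O}. For $s\ge0$, apply Lemma \ref{dual} with $\eta=1$, $X=L+R$, and $t=s+L/v+(R+1)\sigma$. By \eqref{clt}, $K(x,t-s')\ge e^{-\mu L}/(C\sigma)$ for $x\in[X,X+1]$ and $s'\in[s,s+\sigma]$. Since $S\ge0$, we obtain $\int_s^{s+\sigma}S\le C\sigma e^{\mu L}$. Under \eqref{W}, Lemma \ref{lin} applies with $\Lambda=L+C\log L$, and \eqref{Eprop} finishes the proof.
\end{proof}

\subsection{Guaranteeing the constraints for all time}

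\begin{lemma}\label{exist}
Let $\Lambda$ be sufficiently large, and let $J$ be locally Lipschitz with $\Lambda^5\le J\le e^{\mu\Lambda}$. The law $q_{\rm s}=(J-ac(0,t))/D$ generates a unique trajectory. It is admissible, and
\begin{equation}\label{SJ}
l(t)\le C\Lambda,\qquad 0\le S(t)-\int_0^te^{-g(t-s)}J(s)\,ds\le C\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Local existence.} Let $T\le1$. Given $\cc\in H^1(0,T)$ with the prescribed initial value and $\|\dot c_{\rm c}\|_{L^2}\le1$, define $l$ by \eqref{s4}. It stays above $l_0/2$ if $T$ is small. Solve the linear problem
\[
\hat c_t=\frac D{l^2}\hat c_{\xi\xi}+\frac{\xi\dot l-a}{l}\hat c_\xi-g\hat c,\qquad
a\hat c(0,t)-\frac Dl\hat c_\xi(0,t)=J,\qquad \hat c(1,t)=\cc .
\]
Linear $L^2$ theory \cite[Ch.~4]{lm} gives
\begin{equation}\label{L2}
\|\hat c\|_{\mathcal X_T}\le C'\big(1+\|\hat c(\cdot,0)\|_{H^1}+\|\cc\|_{H^1(0,T)}\big),
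\end{equation}
where $C'$ depends only on bounds for $l$, $1/l$, $\dot l$, $J$, and $\dot J$. The same theory, applied to differences, shows that $\cc\mapsto\hat c$ is Lipschitz. The trace inequality $|\hat c_\xi(1)|^2\le C\|\hat c\|_{H^1}\|\hat c\|_{H^2}$ gives
\begin{equation}\label{trace}
\|\hat c_\xi(1,\cdot)\|_{L^2(0,T)}\le CT^{1/4}\|\hat c\|_{\mathcal X_T}.
\end{equation}
Integrating the right-hand side of \eqref{s3} therefore defines a contraction for small $T$.

\emph{Positivity.} Let $w=\min\{c,0\}$ and $w_{\rm c}=\min\{\cc,0\}$. Then
\[
\frac12\frac d{dt}\Big(\int_0^lw^2+hw_{\rm c}^2\Big)=w(0,t)J+\int_0^l(aww_x-Dw_x^2-gw^2)-\Big(gh+\frac{\dot l}2\Big)w_{\rm c}^2-\kappa w_{\rm c}\dot l .
\]
Here $w(0,t)J\le0$, and $w_{\rm c}\dot l\ge0$ by \eqref{s4}. The inequalities of Young and Gronwall give $w=0$.

\emph{Continuation.} By \eqref{m3}, $h\cc+\kappa l\le S\le S(0)+\int_0^tJ$. Thus $\cc$, $l$, and $\dot l$ are bounded on bounded intervals. While $l\ge\lm$, we insert \eqref{s3} and \eqref{trace} into \eqref{L2} and absorb the trace term on time steps of fixed small length. This bounds $\|\hat c(\cdot,t)\|_{H^1}$ on bounded intervals, so the solution continues as long as $l\ge\lm$.

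\emph{Upper bound on the length.} Take $N=Pe^{-k_0x}$ with $P=e^{\mu\Lambda}/g+S(0)e^{k_0l_0}$, and a constant $X=C\Lambda>l_0$ with $N(X)<hc_\infty$. We have $n\le N$ at $t=0$. While $l\le X$, \eqref{n2} gives $n(0,t)\le P$. By Lemma \ref{comp}(ii), $l$ never reaches $X$. With \eqref{m3}, this proves \eqref{SJ}.

\emph{Lower bound on the length.} Suppose that $l$ first equals $\lm$ at time $t_1$. Since $\dot l\ge-rc_\infty$, we have $t_1\ge t_*:=(l_0-\lm)/(rc_\infty)$. Restricting \eqref{M} to $\tau\le t_*/2$ and using \eqref{SJ} gives $M(\lm,t_1)\ge\Lambda^5/C$. On the other hand, $S\le Ce^{\mu\Lambda}$ up to time $t_1$, and the proof of \eqref{ahead} uses the trajectory only up to that time. Hence $M(\lm,t_1)\le C\Lambda^4$, a contradiction for large $\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{t1} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (a) is Lemma \ref{supply} with $R=0$.

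For (b), Lemma \ref{exist} with $\Lambda=L+C$ gives an admissible trajectory with
\[
C^{-1}e^{\mu L}\min\{s,1\}\le S(s)\le Ce^{\mu L},\qquad s\ge0 .
\]
The upper bound on $l$ follows from Lemma \ref{supply}. For the lower bound, let $x=E_L(t)-(15/\mu)\log L$. There is nothing to prove if $x<1$. Otherwise $I(x,t)\le\mu L-15\log L$ by \eqref{Eprop}.

At $\tau_0=\min\{t,x/v\}$, the exponent \eqref{tilt} equals $I(x,t)$. Since $1\le x\le L$, this forces $1/(CL)\le\tau_0\le L/v$. The $\tau$-derivative of \eqref{tilt} is then $O(L^4)$ on $[\tau_0/2,\tau_0]$. For $\tau\in[\tau_0-2L^{-4},\tau_0-L^{-4}]$ we therefore have
\[
K(x,\tau)\ge C^{-1}L^{-2}e^{-I(x,t)},\qquad S(t-\tau)\ge C^{-1}L^{-4}e^{\mu L}.
\]
It follows that $M(x,t)\ge C^{-1}L^{-10}e^{\mu L-I(x,t)}\ge L^5/C$. By \eqref{ahead}, $l(t)>x$ when $L$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $0<T\le L/v$ is feasible in the definition of $T_{\rm r}(L,\delta)$ or $T_{\rm s}(L,\delta)$. Theorem \ref{t1}(a) applies with $L+\delta$ in place of $L$, so $x=E_{L+\delta}(T)\ge L-C\log L$. By \eqref{I},
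\[
(x-vT)_+^2=4DT\mu(L+\delta-x)\le CL\log L,
\]
which proves the first claim.

Next let $\Lambda=(1+\theta)L$. By \eqref{I} and $4D\mu=2(v-a)$, we have $E_\Lambda(L/v_\theta)=L$. Moreover $E_\Lambda(t)=LE_{1+\theta}(t/L)$, and $E_{1+\theta}$ has positive slope at $1/v_\theta$. Theorem \ref{t1}(a), applied to $\Lambda$, thus gives $T_{\rm r}(L,\theta L)\ge L/v_\theta-C\log L$. Conversely, apply Theorem \ref{t1}(b) to the target $\Lambda-C\log\Lambda$. The resulting trajectory stays below $\Lambda$ and, by \eqref{Eprop}, above $E_\Lambda-2C\log\Lambda$. It reaches $L$ by time $L/v_\theta+O(\log L)$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

We assume \eqref{cone} in the rest of this section. For $V<D\nu$, put
\[
\nu_V=\nu-V/D,\qquad b_V=\frac{1-h\mu}{1+h\nu_V}\in[0,1).
\]
Given a sign $\pm$, a length $Z$, and positive numbers $\varepsilon$, $V_0$, $P$, set $V=\mp V_0$ and define on $[t_0,t_1]$
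\begin{align}
X(t)&=Z\pm\big(\varepsilon+V_0(t_1-t)\big),\label{X}\\
N(x,t)&=Ae^{\mu(Z-x)}-Ab_Ve^{\mu(Z-X)+\nu_V(x-X)}\pm\frac{\kappa V_0}g\pm Pe^{-g(t-t_0)}.\label{N}
\end{align}

\begin{lemma}\label{relax}
For every $\varepsilon>0$ there exist $V_0\in(0,1/2]$ and $\eta_0>0$, depending only on $\varepsilon$ and the parameters, with the following property. Suppose that
\begin{enumerate}
\item[(i)] $\pm(X-l)>0$ on the first half of $[t_0,t_1]$;
\item[(ii)] $Pe^{-g(t_1-t_0)/2}\le\eta_0$;
\item[(iii)] $x_0=0$, or $X>x_0$ on $[t_0,t_1]$;
\item[(iv)] $\pm(N-n)\ge0$ on $\partial_0Q$ up to the first time at which $l=X$.
\end{enumerate}
Then $\pm(l(t_1)-Z)<\varepsilon$.
\end{lemma}

\begin{proof}
We have $D\nu_V^2-a\nu_V-g=D(\nu_V-\nu)(\nu_V+\mu)=-V(\nu_V+\mu)$. Hence the second term of \eqref{N} solves \eqref{s1}, and $N_t-\cL N=-\kappa V$. Also
\[
\cB N=A(1-h\mu)e^{\mu(Z-X)}\big(e^{-\mu(x-X)}-e^{\nu_V(x-X)}\big)\pm\frac{\kappa V_0}g\pm Pe^{-g(t-t_0)},
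\]
so $\pm\cB N\ge0$ wherever $\pm(X-x)\ge0$.

Suppose that $l$ meets $X$. By (i), the first contact lies in the second half of the interval. Lemma \ref{comp}(ii), condition (ii), and $\pm(X-Z)\ge\varepsilon$ then give
\[
\pm\big[A(1-b_V)e^{\mp\mu\varepsilon}-hc_\infty\big]+\frac{\kappa V_0}g+\frac{hV_0}r+\eta_0\ge0 .
\]
As $V_0,\eta_0\to0$, the left-hand side tends to $\pm hc_\infty(e^{\mp\mu\varepsilon}-1)<0$. So there is no contact when $V_0$ and $\eta_0$ are small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{supply} we may assume \eqref{W}, and then $y\le C$. Fix $\varepsilon>0$ and a time $t_1$. If $t_1\le L/(2v)$, then $y(t_1)=o(1)$ by \eqref{W}. In this case also $l(t_1)\le LE_1(1/(2v))+C\log L$ with $E_1(1/(2v))<1$, so both terms in \eqref{io} tend to zero. We may therefore assume that $t_1>L/(2v)$.

Split the integrals \eqref{M} and \eqref{y} into time intervals of length $\sigma$. By \eqref{clt} and \eqref{W},
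\begin{equation}\label{flat}
M(x,t)=A\big(y(t_1)+o(1)\big)e^{\mu(L-x)}\qquad\text{for }|x-L|\le L^{1/4},\ |t-t_1|\le L^{1/4},
\end{equation}
uniformly in $t_1$ and in the trajectory. We apply Lemma \ref{relax} with
\[
t_0=t_1-\log^2L,\qquad x_0=L-\log^2L,\qquad P=L^5,\qquad Z=L+\mu^{-1}\log\big(y(t_1)\pm\varepsilon\big).
\]
The lower sign is used only when $y(t_1)\ge2\varepsilon$. In both cases $Z=L+O(1)$, so (ii) and (iii) hold for large $L$.

To check (i), note that $\pm(X-Z)\ge\frac12V_0\log^2L$ on the first half of the interval. For the upper sign, Lemma \ref{supply} gives $l\le L+C\log L$. For the lower sign, \eqref{flat} gives $M\ge A\varepsilon L^5$ at $x=L-(5/\mu)\log L$. By \eqref{ahead}, $l>L-(5/\mu)\log L$ on $[t_0,t_1]$. Thus (i) holds in both cases.

To check (iv), note that \eqref{flat} applies throughout $Q$, and that $|n-M|\le CL^4$ there by \eqref{close}. The second term of \eqref{N} is nonpositive. For the upper sign it is also at least $-A$, as long as $x\le l\le X$. Hence, up to the first contact,
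\[
\pm(N-n)\ge\tfrac12A\varepsilon e^{\mu(L-x)}+L^5e^{-g(t-t_0)}-CL^4 .
\]
For large $L$, the right-hand side is positive at $t=t_0$ and at $x=x_0$.

Lemma \ref{relax} now gives
\[
e^{-\mu\varepsilon}\big(y(t_1)-2\varepsilon\big)\le e^{\mu(l(t_1)-L)}\le e^{\mu\varepsilon}\big(y(t_1)+\varepsilon\big),
\]
where the first inequality is trivial if $y(t_1)<2\varepsilon$. Since $y$ is bounded independently of $\varepsilon$, this proves \eqref{io}.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

We first find the response to the law \eqref{law}. In convolutions, profiles are extended by zero to negative arguments.

\begin{lemma}\label{resp}
Fix $u\in\mathcal U$. For large $L$, the law \eqref{law} generates an admissible trajectory with $l(t)\to L$ as $t\to\infty$. Moreover, as $L\to\infty$,
\begin{equation}\label{conv}
\sup_{t\ge0}\Big|e^{\mu(l(t)-L)}-(\gamma*u)\Big(\frac{t-L/v}\sigma\Big)\Big|\to0 .
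\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{exist} applies with $\Lambda=L+C$. Since $u$ is bounded and Lipschitz, \eqref{SJ} and \eqref{JL} give
\[
S(s)=Ae^{\mu L}\big(u(s/\sigma)+O(e^{-gs})+o(1)\big)
\]
uniformly in $s\ge0$. Thus \eqref{W} holds, and \eqref{conv} follows from Theorem \ref{t2}.

Now fix $L$, a number $\varepsilon>0$, and a time $t_0$ after which $J=J_L$. We apply Lemma \ref{relax} with $Z=L$, $x_0=0$, and $P=P_0(1+t_1)$. Here $P_0$ is large and may depend on the trajectory, but not on $t_1$. Since $l$ is bounded, (i)--(iii) hold for all large $t_1$.

At $t=t_0$ we have $|n|=O(1+t_1)$. The sum of the first two terms of \eqref{N} is at most $Ae^{\mu L}$, and it is nonnegative for $x\le X$. So (iv) holds at $t=t_0$ if $P_0$ is large. At $x=0$, equation \eqref{n2} gives, up to the first contact,
\[
\pm\big(n(0,t)-J_L/g\big)\le\kappa V_0/g+Pe^{-g(t-t_0)} .
\]
By \eqref{JL} and \eqref{N}, it remains to check that
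\[
\pm\big(b_0e^{-(\mu+\nu)L}-b_Ve^{-(\mu+\nu_V)X}\big)\ge0 .
\]
This follows from $\pm(b_0-b_V)\ge0$, $\pm(\nu_V-\nu)>0$, and $\pm(X-L)>0$. Hence $|l(t_1)-L|<\varepsilon$ for all large $t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $\beta=\mu\delta$. For $z\le0\le s$ we have $\gamma(-s)\ge e^{z^2/2}\gamma(z-s)$. Every nonnegative measure $\rho$ on $[0,\infty)$ therefore satisfies
\begin{equation}\label{harn}
(\gamma*\rho)(0)\ge e^{z^2/2}(\gamma*\rho)(z),\qquad z\le0 .
\end{equation}
This gives $\Gamma(\beta)\ge-2\sqrt\beta$. The measure $e^\beta ds$ gives $\Gamma(\beta)\le\Phi^{-1}(e^{-2\beta})$. For an admissible trajectory, we write
\[
y(L/v+\sigma z)=(\gamma*\rho_L)(z),\qquad \rho_L(ds)=\frac{S(\sigma s)}{Ae^{\mu L}}\,ds\quad\text{on }[0,\infty).
\]

\emph{Lower bound for the rise time.} Suppose that $\sup l\le L+\delta$ and $l(L/v+\sigma z)=L$ with $z\le0$. Theorem \ref{t2} gives $(\gamma*\rho_L)(z)\ge1-o(1)$ and $(\gamma*\rho_L)(0)\le e^\beta+o(1)$. By \eqref{harn}, $z^2\le2\beta+o(1)$.

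\emph{Upper bound for the rise time.} Let $0<\beta''<\beta'<\beta$, and take a pulse followed by a delayed step:
\[
u(s)=\sqrt{2\pi}\,e^{\beta'}\omega_\eta(s)+\lambda+(1-\lambda)\min\{(s-j)_+,1\},\qquad 0<\lambda<1 .
\]
This profile belongs to $\mathcal U$. As $\eta,\lambda\to0$ and $j\to\infty$,
\[
\sup\,\gamma*u\to e^{\beta'}<e^\beta,\qquad(\gamma*u)\big(-\sqrt{2\beta''}\big)\to e^{\beta'-\beta''}>1 .
\]
Fix $\eta,\lambda,j$ so that both strict inequalities hold for $u$. By \eqref{conv}, for large $L$ the length stays below $L+\delta$ and reaches $L$ before time $L/v-\sigma\sqrt{2\beta''}$. Letting $\beta''\to\beta$ proves \eqref{Tr}.

\emph{Lower bound for the settling time.} Suppose that, along a sequence $L\to\infty$, admissible trajectories settle by time $L/v+\sigma z_0$. Then \eqref{O} holds with $R=\max\{\delta,z_0\}$, and Lemma \ref{supply} gives $\rho_L([s,s+1])\le C$ for all $s\ge0$. A subsequence converges vaguely to a measure $\rho\ge0$ on $[0,\infty)$, and the same bound gives $\gamma*\rho_L\to\gamma*\rho$ pointwise. By Theorem \ref{t2}, $e^{-\beta}\le\gamma*\rho\le e^\beta$ on $[z_0,\infty)$. Hence $z_0\ge\Gamma(\beta)$.

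\emph{Upper bound for the settling time.} Let $\rho$ and $z_0$ be feasible in \eqref{Gamma}, and let $\eta>0$. We construct $u\in\mathcal U$ such that $\gamma*u$ maps $[z_0+\eta,\infty)$ into a compact subset of $(e^{-\beta},e^\beta)$.

The upper constraint gives $\sup_s\rho([s,s+1])<\infty$, so $u_1=\rho*\omega_\eta$ is bounded and Lipschitz. The function $\gamma*\rho$ is real analytic and tends to zero at $-\infty$. It thus equals $e^{-\beta}$ only at isolated points. Averaging with $\omega_\eta$, we obtain
\[
e^{-\beta}<\gamma*u_1\le e^\beta\qquad\text{on }[z_0+\eta,\infty).
\]

Choose $z_1>z_0+\eta$ with $\Phi(z_1)>e^{-\beta}$, and let $u_2=(1-\lambda)u_1+\lambda$ on $[0,\infty)$, with $0<\lambda<1$. Then
\[
\gamma*u_2=(1-\lambda)\gamma*u_1+\lambda\Phi\le(1-\lambda)e^\beta+\lambda<e^\beta .
\]
On $[z_1,\infty)$, this function is at least $(1-\lambda)e^{-\beta}+\lambda\Phi(z_1)>e^{-\beta}$. On the compact interval $[z_0+\eta,z_1]$, it exceeds $e^{-\beta}$ if $\lambda$ is small. So $\gamma*u_2$ has the required range.

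Finally, let $\zeta(s)=\min\{s_+/j,1\}$ and $u=(1-\zeta)u_2+\zeta\in\mathcal U$. Since $\zeta$ has Lipschitz constant $1/j$,
\[
(\gamma*u)(z)=(1-\zeta(z))(\gamma*u_2)(z)+\zeta(z)\Phi(z)+O(1/j)
\]
uniformly in $z$. For $z\le z_1$ we have $\zeta(z)=O(1/j)$. For $z\ge z_1$ we have $\Phi(z)\in[\Phi(z_1),1]\subset(e^{-\beta},e^\beta)$. Thus $\gamma*u$ has the required range when $j$ is large.

By \eqref{conv}, the law \eqref{law} with this profile settles by time $L/v+\sigma(z_0+\eta)$ for large $L$. Letting $z_0\to\Gamma(\beta)$ and $\eta\to0$ proves \eqref{Ts}. Both constructions lie in $\mathcal U$, so Lemma \ref{resp} gives $l(t)\to L$.
\end{proof}

By \eqref{conv}, the constant flux $J_L$ settles at time $L/v+(\Phi^{-1}(e^{-\mu\delta})+o(1))\sigma$. Since $\Gamma(\mu\delta)\le\Phi^{-1}(e^{-2\mu\delta})$, it is optimal at order $L$ but not at order $\sqrt L$.

\section{Numerical Values}\label{sec:num}

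We evaluate the formulas for the nominal constants in \cite[Table 1]{diehl16}: $a=10^{-8}$ m/s, $D=10^{-11}$ m$^2$/s, and $g=5\times10^{-7}$ s$^{-1}$. They give $v\approx0.95$ mm/day, compared with $a\approx0.86$ mm/day, and $1/\mu\approx21$ mm. Condition \eqref{cone} holds over the whole parameter range of that table, because $gl_{\rm c}<a$ there.

Table \ref{tab} evaluates the trade-off \eqref{trade}. To halve the rise time of a long axon, a controller must let it grow to almost four times the target length. These values are limits as $L\to\infty$. We have not estimated the length beyond which the error terms are small.

\begin{table}[h]
\centering
\caption{Least relative overshoot for a given mean speed, as $L\to\infty$}\label{tab}
\begin{tabular}{lcccc}
\hline
Speed ratio $v_\theta/v$ & 1.1 & 1.25 & 1.5 & 2\\
Relative overshoot $\theta$ & 0.052 & 0.29 & 0.96 & 2.87\\
\hline
\end{tabular}
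\end{table}

\section{Conclusion}\label{sec:con}

We have studied minimum-time control of the nonlinear axon growth model for large target lengths, among all inputs that keep the concentration nonnegative and the length above a fixed level. For all positive parameters, the mean speed of regulated growth is asymptotically at most $\sqrt{a^2+4Dg}$, and faster arrival costs an explicit overshoot. When $gl_{\rm c}^2\le D+al_{\rm c}$, the minimum rise and settling times are determined to second order, and no admissible controller settles more than $O(\sqrt L)$ earlier than a constant flux. Within this model, a therapy that is to shorten the leading-order time must change $a$, $D$, or $g$; altering the kinetics of the cone or the control law does not suffice. The second-order terms for longer cones, and a closed form for $\Gamma$, remain open.

\end{document}
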